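\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Mdet}{\mathcal M_{\mathrm{det}}}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\bpol}{\pi^{\mathrm b}}
\newcommand{\rd}{\,\mathrm d}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Minimax Off-Policy Value and Gradient Estimation\\ for Deterministic and Low-Noise Dynamics}
\author{Claude}
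\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline reinforcement learning with continuous actions, a deterministic policy can be evaluated at a rate that does not depend on the horizon, provided the states it visits have a bounded density relative to the logged states. In a control system with little or no noise, this density can be very large or fail to exist. We determine the minimax mean-squared error for such systems. For smooth deterministic dynamics with state dimension $d$ and horizon $H\ge d+2$, it is $n^{-8/(H+d+8)}$ for the value under $C^2$ rewards and $n^{-8/(H+d+12)}$ for the gradient under $C^3$ rewards. The Markov property therefore only halves the contribution of the horizon to the rate. Optimal policies are among the hard targets: every nondegenerate maximizer of a terminal reward has a rate that deteriorates with $H$. For each fixed analytic system, the rate is given by a real log canonical threshold, and one estimator attains it without knowing the system. In low state dimension, we also find the exact transition to the horizon-free rates as noise is added.
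\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) evaluates and improves a policy using trajectories logged under another one. A basic obstacle in off-policy evaluation (OPE) is the curse of horizon, which arises because importance weights multiply over time \citep{Liu2018}. For a deterministic policy with continuous actions, the weights must be smoothed by a kernel \citep{KallusZhou}, and the curse then enters the convergence rate. \citet{KU} show that cumulative weights estimate the value with mean-squared error (MSE) of order $n^{-4/(H+4)}$. Using the Markov property, they improve this to $n^{-4/5}$, obtain $n^{-4/7}$ for the gradient, and conjecture that these two rates are minimax.

These horizon-free rates, however, rely on noise in the transitions. They require smooth transition densities and a bounded ratio between the state densities of the two policies. In many control problems the next state is nearly a function of the current state and action, and neither requirement holds with a useful constant. One might still expect a horizon-free rate. The process is Markov, its state has a fixed dimension $d$, and each unknown function has only $d+1$ arguments.

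In this paper, we show that this expectation is false and determine the correct rates. For smooth deterministic dynamics and $H\ge d+2$, OPE is exactly as hard as pointwise nonparametric regression in dimension $(H+d)/2$. The difficulty comes from critical points of the map from action sequences to states, and optimizing a terminal reward leads to such a point. We give a sequential balancing estimator that attains the worst-case rate and also the optimal rate of every fixed analytic system. We then determine how much noise is needed to restore the horizon-free exponents. Table~\ref{tab:rates} collects the results.

\begin{table}[t]
\centering
\caption{MSE rates, with $C^2$ rewards for the value and $C^3$ rewards for the gradient. The first two rows are the upper bounds of \citet{KU} under their assumptions. Rows in bold are matching upper and lower bounds proved here. $D$ is defined in \eqref{eq:D} and $(\lambda,m)$ in \eqref{eq:rlct}. In the last row, $\sigma$ is above the threshold in Remark~\ref{rem:noise}, with $d\le3$ for the value and $d\le5$ for the gradient.}
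\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
 & Value & Gradient\\
\midrule
Cumulative weights & $n^{-4/(H+4)}$ & $n^{-4/(H+6)}$\\
Marginal weights & $n^{-4/5}$ & $n^{-4/7}$\\
\midrule
\textbf{Deterministic dynamics}, $H\le d+1$ & $n^{-4/(H+4)}$ & $n^{-4/(H+6)}$\\
\textbf{Deterministic dynamics}, $H\ge d+2$ & $n^{-8/(H+d+8)}$ & $n^{-8/(H+d+12)}$\\
\textbf{A fixed analytic system} & $(n\log^{m-1}n)^{-4/(\lambda+4)}$ & --\\
\textbf{Noise level $\sigma$} & $(n\sigma^{D-1})^{-4/5}$ & $(n\sigma^{D-1})^{-4/7}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Problem set up}
States lie in the torus $\mathbb T^d=(\R/\mathbb Z)^d$, which lets us avoid boundary and tail conditions. Actions lie in $[0,1]$. We write $x=(s,a)$ for a point of $\Xcal=\mathbb T^d\times[0,1]$ and $|x-x'|$ for the flat distance. Let $\|g\|_{C^j}$ be the largest supremum norm of a partial derivative of $g$ of order at most $j$, omitting order zero for torus-valued maps.

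Fix an integer $\beta\ge1$ and a constant $L\ge2$. We consider Markov decision processes of horizon $H$ with
\begin{equation}\label{eq:model}
s_{t+1}=F_t(s_t,a_t,\zeta_t)+\sigma\xi_t,\qquad \sup_\zeta\|F_t(\cdot,\cdot,\zeta)\|_{C^{2\beta}}\le L .
\end{equation}
The initial state $s_1$ and the unobserved disturbances $\zeta_t,\xi_t$ are mutually independent. The $\xi_t$ are standard Gaussian in $\R^d$, and the laws of $s_1$ and $\zeta_t$ are arbitrary. The reward at time $t$ lies in $[0,1]$. Its conditional mean is $f_t(s_t,a_t)$, where $\|f_t\|_{C^\beta}\le L$. We observe $n\ge2$ independent trajectories $(S_{t,i},A_{t,i},R_{t,i})_{t\le H}$ from a behavior policy with densities $\bpol_t(a\mid s)\ge1/L$ on $[0,1]$. These densities are unknown and need not be smooth.

For $\sigma\in[0,1]$, let $\Mcal_\sigma$ be the class of these instances. Let $\Mdet\subset\Mcal_0$ consist of the \emph{deterministic} ones, in which $s_1$ is nonrandom and $F_t$ does not depend on $\zeta_t$. A \emph{system} is an instance with its rewards left unspecified.

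The evaluation policies are known maps $\tau_{\theta,t}:\mathbb T^d\to[1/4,3/4]$, $\theta\in[-1,1]$, that are jointly $C^{2\beta}$ in $(\theta,s)$. Let $J(\theta)$ be the expected total reward when $a_t=\tau_{\theta,t}(s_t)$. The target is $\tau=\tau_0$, with value $J=J(0)$ and gradient $Z=J'(0)$. All statements about $Z$ assume that $\beta\ge2$ and that $\partial_\theta\tau_{\theta,H}|_{\theta=0}$ is not identically zero. Define
\[
\Risk^J_n(\Mcal)=\inf_{\hat J}\sup_{\Mcal}\E[(\hat J-J)^2],
\]
and define $\Risk^Z_n(\Mcal)$ in the same way.

Let $\mu_t$ be the law of $(s_t,a_t)$ under $\tau$. For a generic logged trajectory, put $X_t=(S_t,A_t)$ and $U_t=A_t-\tau_t(S_t)$. Constants in $\lesssim$ and $\asymp$ may depend on $H,d,\beta,L$ and the policy family, but not on $n$, $\sigma$ or a bandwidth $h$. The rates involve
\begin{equation}\label{eq:D}
\kappa(t,p)=\begin{cases}t,&t\le p,\\ (t+p-1)/2,&t>p,\end{cases}
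\qquad
D=\kappa(H,d+1)=\begin{cases}H,&H\le d+1,\\ (H+d)/2,&H\ge d+2.\end{cases}
\end{equation}
Note that $\kappa$ is nondecreasing in $t$ and that $\kappa(t-1,d)=\kappa(t,d+1)-1$.

\paragraph{Integral kernels}
A kernel of order $N$ is a bounded function $k$ supported on $[1/2,1]$ with $\int k=1$ and $\int v^jk(v)\rd v=0$ for $1\le j<N$. One exists for every $N$, since the monomials have an invertible Gram matrix on that interval.

\paragraph{Background on Offline Evaluation with Limited Overlap}
\citet{KU} need smoothness only in the action, but they assume that the marginal state density ratio $w_t$ is bounded by a constant $C_2$. \citet{Mehrabi} relax boundedness of such ratios to a tail condition. We instead assume smoothness in the state and impose no overlap condition on states. The closest result for deterministic dynamics that we know is due to \citet{Haussmann}. For Lipschitz problems they obtain matching exponents for policy learning, governed by the state--action dimension, when data come from restarts with a density bounded below. Our data are whole trajectories, so the dynamics determine which states are covered. \citet{Zhang} study the coverage that action noise provides in smooth systems, in the setting of imitation learning.

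For one decision, \citet{Mou} characterize the risk without overlap over kernel classes through a modulus of continuity, following \citet{Donoho}. It is also known that the mass of small balls and the local geometry of a design affect nonparametric rates \citep{Gaiffas,Kpotufe,Bertin}. Our task is to find how degenerate a design produced by $H$ smooth transitions can be, and to use higher-order smoothness on such a design. Our estimator builds on minimax balancing \citep{Donoho,Kallus2018,Hirshberg}, applied recursively in time as in \citet{Viviano}.

\section{Deterministic Dynamics}

We begin with $\Mdet$, where the target follows one trajectory $x^*_1,\dots,x^*_H$ with actions $a^*=(a^*_1,\dots,a^*_H)$. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Off-Policy Evaluation}

To see where $D$ comes from, let $H\ge d+2$, write $u_t=a_t-\tau_t(s_t)$, and consider
\begin{equation}\label{eq:hard}
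s_{t+1}=s_t+c_1G_t(u_t),\qquad
G_t(u)=\begin{cases}u\,\mathbf e_t,&t<d,\\ u^2\,\mathbf e_d,&t\ge d,\end{cases}
\end{equation}
where $c_1>0$ is small and $\mathbf e_j$ are the coordinate vectors. The last coordinate accumulates squared deviations, which no later action can undo. For $X_H$ to be within $h$ of $x^*_H$, the $d$ deviations $u_1,\dots,u_{d-1},u_H$ must be $O(h)$ and the other $H-d$ must be $O(\sqrt h)$. This has probability of order $h^{(H+d)/2}$.

The main work is to show that no smooth system is worse. Counting nearby observations does not suffice, because they may lie on a curved or lower-dimensional set with $x_H^*$ on its edge. We use an estimator that does not need to identify this set. For a signed measure $\nu$ on $\Xcal$, let
\[
\|\nu\|_*=\sup\{|\nu(g)|:\|g\|_{C^\beta}\le1\}.
\]
Start from $\gamma_{0,i}=1/n$. For $t=1,\dots,H$, define
\begin{equation}\label{eq:balance}
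\hat\mu_t=\sum_{i=1}^n\gamma_{t-1,i}\,\delta_{(S_{t,i},\tau_t(S_{t,i}))},
\qquad
\gamma_t\in\argmin_{\gamma\in\R^n}\Big\{\Big\|\sum_{i=1}^n\gamma_i\delta_{X_{t,i}}-\hat\mu_t\Big\|_*+\pen(\gamma)\Big\},
\end{equation}
where $\pen(\gamma)=\|\gamma\|_2$ unless stated otherwise. The objective is convex, continuous and coercive, and we take any measurable minimizer. The estimator is
\[
\hat J=\sum_{t=1}^H\sum_{i=1}^n\gamma_{t,i}R_{t,i}.
\]
It uses no bandwidth and no knowledge of the dynamics or the behavior policy.

\begin{theorem}\label{thm:value}
For all $H$, $d$ and $\beta$,
\[
\Risk^J_n(\Mdet)\asymp n^{-2\beta/(2\beta+D)},
\]
and $\hat J$ attains this rate. The lower bound holds for a single known system with a uniform behavior policy.
\end{theorem}

\begin{remark}[Half of the curse of horizon]
Ignoring the states and regressing the return on the $H$ actions gives the rate $n^{-2\beta/(2\beta+H)}$. For $\beta=2$ this is the rate of cumulative weights. Theorem~\ref{thm:value} shows that it is minimax exactly when $H\le d+1$. From $H=d+2$ on, each further step adds half a dimension. This happens even for $d=1$. Making the dynamics smoother does not help, since \eqref{eq:hard} is polynomial when $\tau$ is constant.
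\end{remark}

\subsection{Off-Policy Gradient Estimation}

Let $\hat J(\theta)$ be the estimator above for the policy $\tau_\theta$. Choose $\alpha_0,\dots,\alpha_{\beta-1}$ such that $\sum_j\alpha_jP(j)=P'(0)$ for every polynomial $P$ of degree less than $\beta$. For $h\in(0,1]$, set
\[
\hat Z_h=\frac\beta h\sum_{j=0}^{\beta-1}\alpha_j\,\hat J(jh/\beta).
\]

\begin{theorem}\label{thm:gradient}
We have $\Risk^Z_n(\Mdet)\asymp n^{-2(\beta-1)/(2\beta+D)}$, and $\hat Z_h$ with $h=n^{-1/(2\beta+D)}$ attains this rate.
\end{theorem}

\subsection{Rates for a Fixed System}\label{sec:fixed}

We next ask which targets are hard. Fix a deterministic system whose behavior densities are also bounded above. Its \emph{endpoint map} $\Ecal_t:[0,1]^t\to\Xcal$ sends $(a_1,\dots,a_t)$ to $(s_t,a_t)$. Define
\[
V_t(h)=\vol\{a\in[0,1]^t:|\Ecal_t(a)-x_t^*|\le h\}.
\]
In this subsection, constants may depend on all the fixed objects, and the statements hold for small $h$ and large $n$.

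\paragraph{Optimal policies}
Suppose that only the last reward is nonzero, as when a treatment regime is judged by a final outcome. Let $f^\circ:\Xcal\to[1/4,3/4]$ be $C^\beta$. We call the target a \emph{nondegenerate optimum} for $f^\circ$ if, for some $c>0$,
\begin{equation}\label{eq:growth}
f^\circ(\Ecal_H(a))\le f^\circ(x^*_H)-c\,|a-a^*|^2\qquad\text{for all }a\in[0,1]^H.
\end{equation}
For a fixed $r>0$, let $\mathcal N$ consist of the instances with the given system, zero rewards before time $H$, and $\|f_H-f^\circ\|_{C^\beta}\le r$.

\begin{theorem}\label{thm:optimal}
Suppose $H\ge d+2$ and \eqref{eq:growth} holds. Let $\rho$ be the rank of the derivative of $\Ecal_H$ at $a^*$, and let $\lambda=(H+\rho)/2$. Then $1\le\rho\le d$ and
\[
\Risk_n^J(\mathcal N)\asymp n^{-2\beta/(2\beta+\lambda)}.
\]
If $\beta\ge2$, then every offline policy learning algorithm has expected regret $\gtrsim n^{-2(\beta-1)/(2\beta+\lambda)}$ on some instance in $\mathcal N$.
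\end{theorem}

\begin{remark}[Stability of the worst case]
The least degenerate rank, $\rho=d$, gives the worst-case exponent $\lambda=D$. This case occurs in \eqref{eq:hard} with $s_1=0$, $\tau\equiv1/2$, and a reward that equals
\[
\tfrac12-c\Big\{\sum_{j<d}(s\cdot\mathbf e_j)^2+s\cdot\mathbf e_d+(a-\tfrac12)^2\Big\}
\]
on the reachable set. Under small $C^2$ perturbations of these dynamics and this reward, the maximizer moves continuously, stays unique, and keeps a negative definite Hessian. The rank there cannot drop, and it cannot exceed $d$. Hence the exponent $D$ applies to the optimal policy throughout an open set of control problems.

That optimal controls for terminal rewards are critical points of the endpoint map is classical \citep{Agrachev}. With running costs on the actions they need not be, and Theorem~\ref{thm:optimal} does not cover that case.
\end{remark}

\paragraph{Analytic systems}
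Now allow any target and rewards at all times, and suppose each $F_t$ is real analytic on a neighborhood of $\Xcal$. Resolution of singularities gives a rational $\lambda>0$ and an integer $m\ge1$ such that
\begin{equation}\label{eq:rlct}
\min_{t\le H}V_t(h)\asymp h^\lambda\log^{m-1}(1/h).
\end{equation}
These are the real log canonical threshold of $|\Ecal_t-x^*_t|$ and its multiplicity, at the least covered time $t$. The same kind of invariant governs Bayesian learning in singular parametric models \citep{Watanabe}.

\begin{theorem}\label{thm:analytic}
Fix an analytic deterministic system, and let $\Mcal$ consist of all instances in $\Mdet$ with that system. Then
\[
\Risk^J_n(\Mcal)\asymp\big(n\log^{m-1}n\big)^{-2\beta/(2\beta+\lambda)}.
\]
The estimator $\hat J$ attains this rate without knowing the system, $\lambda$ or $m$.
\end{theorem}

\begin{remark}[Typical targets]
An analytic map has its maximal rank outside a null set. By the constant rank theorem, $\lambda\le d+1$ for almost every action sequence $a^*$. Thus a target drawn at random has a horizon-free rate. By Theorem~\ref{thm:optimal}, a nondegenerate optimum of a terminal reward has $\lambda\ge(H+1)/2$.
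\end{remark}

\section{Noisy Dynamics}

We now allow random initial states and disturbances as in \eqref{eq:model}. For $\sigma>0$, the transition densities are smooth and positive, so the state density ratio $w_t$ exists and is bounded. Let $h_\sigma\in(0,1]$ be the solution of
\begin{equation}\label{eq:bandwidth}
n\,h^{2\beta+1}\max(h,\sigma)^{D-1}=1.
\end{equation}

\begin{theorem}\label{thm:noise}
The following hold uniformly over $\sigma\in[0,1]$.
\begin{enumerate}
\item[(a)] For every $d$, we have $\Risk^J_n(\Mcal_\sigma)\gtrsim h_\sigma^{2\beta}$ and $\Risk^Z_n(\Mcal_\sigma)\gtrsim h_\sigma^{2\beta-2}$, even for a single known system.
\item[(b)] If $d<2\beta$, then $\hat J$ and $\hat Z_{h_\sigma}$ attain these rates. For every $d$, they are attainable when the system is known.
\item[(c)] If $d\ge2\beta$, then $\Risk_n^J(\Mcal_\sigma)\lesssim(\log n/n)^{2\beta/(D+d)}$.
\item[(d)] For $\sigma>0$, we have $\sup_{\Mcal_\sigma}\E[w_H(S_H)^2]\asymp\sigma^{-(D-1)}$.
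\end{enumerate}
\end{theorem}

The class $\Mcal_0$ allows arbitrary disturbances, including discrete and degenerate ones. For every fixed $d$, our upper and lower bounds for it both have exponent asymptotic to $4\beta/H$ as $H$ grows. Regression on the actions has exponent asymptotic to $2\beta/H$.

\begin{remark}[How much noise is needed]\label{rem:noise}
If $\sigma\le n^{-1/(2\beta+D)}$, then $h_\sigma=h_0$ and the noise does not improve the rate. Above this threshold, $h_\sigma=(n\sigma^{D-1})^{-1/(2\beta+1)}$. For fixed $\sigma>0$ and $d<2\beta$, this confirms within our class the exponents conjectured by \citet{KU}: $4/5$ for the value at $\beta=2$, and $4/7$ for the gradient at $\beta=3$. The effective sample size, however, is $n\sigma^{D-1}$. Their leading constants are polynomial in $H$ for given overlap and smoothness constants. Since $C_2\ge\E[w_H(S_H)^2]$, part (d) shows that $C_2$ can itself be at least of order $\sigma^{-(H+d-2)/2}$ when $H\ge d+2$.
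\end{remark}

\section{Conclusion and Future work}

We determined the minimax rates for off-policy value and gradient estimation in smooth deterministic systems. The Markov property lowers the effective dimension from $H$ to $(H+d)/2$, and this worst case occurs at optimal policies. Three statistical questions remain open. For unknown noisy systems with $d\ge2\beta$, our bounds do not match. Our upper bounds use $2\beta$ derivatives of the dynamics, and we do not know how few suffice. For policy learning we proved only a lower bound. We have also not studied how to solve \eqref{eq:balance} efficiently.

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{l|l}
$\mathbb B_t$ & The ball $\{u\in\R^t:|u|\le1/4\}$\\
$\Pi_t$ & $\prod_{j\le t}\bpol_j(A_j\mid S_j)$, which is at least $L^{-t}$\\
$P_tg(x)$ & $\E[g(S_{t+1},\tau_{t+1}(S_{t+1}))\mid X_t=x]$\\
$\chi$ & A smooth cutoff into $[0,1]$, with $\chi(z)=1$ for $|z|\le1/2$ and $\chi(z)=0$ for $|z|\ge1$\\
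$\Lambda_h^2$ & $\sum_{l\in\mathbb Z^d,\,|l|\le1/h}(1+|l|^2)^{-\beta}$\\
$\Phi',\ \Phi^\alpha$ & Derivative of $\Phi$; the monomial $\prod_i\Phi_i^{\alpha_i}$ for a multi-index $\alpha$
\end{tabular}
\end{center}
For $h\in(0,1]$ we have $\Lambda_h\ge1$. If $d<2\beta$, then $\Lambda_h\lesssim1$. Otherwise $\Lambda_h^2\lesssim h^{2\beta-d}\log(e/h)$.

\section{Omitted Proofs}\label{sec:proofs}

We first construct a signed kernel adapted to an arbitrary smooth map. We then show that $\hat J$ performs as well as any weights of this kind, even weights that depend on unobserved quantities.

\subsection{Kernels adapted to a smooth map}

\begin{lemma}\label{lem:kernel}
Let $\Phi:\mathbb B_t\to\R^p$ be $C^{2\beta}$ with $\Phi(0)=0$. Suppose its derivatives of orders $1,\dots,2\beta$ have operator norm at most $M$, where $M\ge1$, and let $\rho=\rank\Phi'(0)$. For each $h\in(0,1]$ there is $K:\mathbb B_t\to\R$ with $\int K=1$ such that
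\begin{enumerate}
\item[(i)] $|\Phi|\lesssim h$ wherever $K\ne0$;
\item[(ii)] $|\int K\Phi^\alpha|\lesssim h^\beta$ for $1\le|\alpha|<\beta$;
\item[(iii)] $\int|K|\lesssim1$ and $\sup|K|\lesssim h^{-\min\{\kappa(t,p),\,(t+\rho)/2\}}$.
\end{enumerate}
The constants depend only on $t,p,\beta,M$.
\end{lemma}

\begin{proof}
Let $k$ have order $2\beta$. Let $\eta_1\ge\dots\ge\eta_t$ be the singular values of $\Phi'(0)$, padded with zeros, and use its right singular vectors as coordinates. Put $c_0=1/(8M)$ and $C_0=(8\sqrt p/c_0)^{1/2}$.

\emph{A kernel on a box.} Define
\[
\ell_i=\frac{h}{4\sqrt t\,\max(\eta_i,\sqrt h)},\qquad K(u)=\prod_{i=1}^t\ell_i^{-1}k(u_i/\ell_i).
\]
On its support, $|u|\le\sqrt h/4$ and $|\Phi'(0)u|\le h/4$. Thus $|\Phi(u)|\le h/4+M|u|^2/2\lesssim h$, which is (i). The Taylor polynomial of $\Phi^\alpha$ of degree $2\beta-1$ has no constant term, so it integrates to zero against $K$. The remainder is $O(|u|^{2\beta})=O(h^\beta)$. Since $\int|K|=(\int|k|)^t$, this gives (ii).

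We have $\ell_i\gtrsim h$ for all $i$, and $\ell_i\gtrsim\sqrt h$ for $i>\rho$. Hence $\sup|K|\lesssim h^{-(t+\rho)/2}$. This proves (iii) when $t\le p$. If $t>p$ and $\eta_p\le C_0\sqrt h$, then $\ell_i\gtrsim\sqrt h$ for all $i\ge p$. In that case we also have
\[
\sup|K|\lesssim h^{-(p-1)-(t-p+1)/2}=h^{-\kappa(t,p)},
\]
and (iii) holds again.

\emph{A kernel along the fiber.} It remains to treat $t>p$ and $\eta:=\eta_p>C_0\sqrt h$. Here $\rho=p$, so the exponent required in (iii) is $\kappa(t,p)$. Write $u=(y,z)\in\R^p\times\R^{t-p}$. Then $\partial_z\Phi(0)=0$, and $T=\partial_y\Phi(0)$ satisfies $\|T^{-1}\|=1/\eta$. Let
\[
Q=\{(y,z):|y|<c_0\eta,\ |z|<c_0\eta\}.
\]
Since $\eta\le M$, we have $Q\subset\mathbb B_t$. On $Q$, $\|\partial_y\Phi-T\|\le M|u|\le\eta/2$. For each $z$, the map $y\mapsto T^{-1}\Phi(y,z)-y$ is therefore $1/2$-Lipschitz. By the contraction principle, $\Phi(\cdot,z)$ is injective on $\{|y|<c_0\eta\}$, and its image contains the open ball of radius $c_0\eta^2/2$ about $\Phi(0,z)$. Moreover,
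\[
|\Phi(0,z)|\le M|z|^2/2\le c_0\eta^2/4,\qquad c_0\eta^2/4>2\sqrt p\,h.
\]
So the image contains $[-h,h]^p$. Define
\[
K(y,z)=\frac{\mathbf 1_Q(y,z)\,|\det\partial_y\Phi(y,z)|}{\vol\{z:|z|<c_0\eta\}}\prod_{i=1}^ph^{-1}k\big(\Phi_i(y,z)/h\big).
\]
Property (i) is immediate. Changing variables from $y$ to $\Phi(y,z)$ for each $z$ shows that $\int K=1$, that $\int|K|=(\int|k|)^p$, and that the moments in (ii) vanish. Finally, $|\det\partial_y\Phi|\le(3/2)^p|\det T|\lesssim\eta$ on $Q$. Since $t-p-1\ge0$ and $\eta\gtrsim\sqrt h$,
\[
\sup|K|\lesssim\eta^{-(t-p-1)}h^{-p}\lesssim h^{-(t+p-1)/2}.\qedhere
\]
\end{proof}

A singular value decomposition can be chosen measurably. Thus, if $\Phi$ depends measurably on a parameter, so does $K$.

\subsection{Risk of the balancing estimator}

\begin{lemma}\label{lem:fluct}
Let $(B_i,Y_i)\in\R\times\Xcal$, $i\le n$, be independent with $\E B_i^2<\infty$, and let $h\in(0,1]$. Suppose that, whenever $B_i\neq0$, the point $Y_i=(s,a)$ satisfies $|a-\tau_t(s)|\lesssim h$. Then
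\[
\E\Big\|\sum_i\big(B_i\delta_{Y_i}-\E[B_i\delta_{Y_i}]\big)\Big\|_*^2\lesssim\Lambda_h^2\sum_i\E B_i^2+h^{2\beta}\,\E\Big(\sum_i|B_i|\Big)^2 .
\]
If instead $|Y_i-x^*|\lesssim h$ for a fixed point $x^*$ whenever $B_i\ne0$, the bound holds with $1$ in place of $\Lambda_h$.
\end{lemma}

\begin{proof}
It suffices to find a vector-valued function $\phi$ such that, on the relevant set and for every $g$ with $\|g\|_{C^\beta}\le1$,
\begin{equation}\label{eq:features}
g(x)=c_g^\top\phi(x)+O(h^\beta),\qquad|c_g|\lesssim1,\qquad|\phi(x)|\lesssim\Lambda_h.
\end{equation}
Indeed, the norm in the lemma is then at most a constant times
\[
\Big|\sum_i\big(B_i\phi(Y_i)-\E[B_i\phi(Y_i)]\big)\Big|+h^\beta\sum_i\big(|B_i|+\E|B_i|\big),
\]
and the claim follows from independence. In the second case, Taylor expansion at $x^*$ gives \eqref{eq:features} with $|\phi|\lesssim1$.

In the first case, write $u=a-\tau_t(s)$ and expand
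\[
g(s,a)=\sum_{j<\beta}u^jg_j(s)+O(h^\beta),\qquad\|g_j\|_{C^{\beta-j}}\lesssim1.
\]
Multiply the Fourier coefficients $\hat g_j(l)$ by $\chi(hl)$. This convolves $g_j$, at scale $h$, with a Schwartz function that has integral one and vanishing higher moments. It therefore changes $g_j$ by $O(h^{\beta-j})$ uniformly. The expansion in \eqref{eq:features} follows with coordinates
\[
\phi_{j,l}(x)=(u/h)^j(1+|l|^2)^{-\beta/2}e^{2\pi\mathrm i\,l\cdot s},\qquad
(c_g)_{j,l}=h^j(1+|l|^2)^{\beta/2}\chi(hl)\hat g_j(l),
\]
for $j<\beta$ and $|l|\le1/h$. Clearly $|\phi|\lesssim\Lambda_h$. Since $h^2(1+|l|^2)\le2$, Parseval's identity gives
\[
|c_g|^2\lesssim\sum_{j,l}(1+|l|^2)^{\beta-j}|\hat g_j(l)|^2\lesssim1.\qedhere
\]
\end{proof}

Let $W$ be a function of a logged trajectory and its disturbances. We call $W$ an \emph{$(h,v)$-weight at time $t$} if
\begin{enumerate}
\item[(W1)] $W\ne0$ implies $|U_t|\lesssim h$, and for a deterministic instance also $|X_t-x_t^*|\lesssim h$;
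\item[(W2)] $|\E[Wg(X_t)]-\mu_t(g)|\lesssim h^\beta\|g\|_{C^\beta}$ for all $g$;
\item[(W3)] $\E|W|\lesssim1$ and $\E W^2\lesssim v$.
\end{enumerate}

\begin{lemma}\label{lem:oracle}
Suppose an $(h,v)$-weight exists at every time, where $h\le1\le v$.
\begin{enumerate}
\item[(i)] If the instance is deterministic or $d<2\beta$, then $\E[(\hat J-J)^2]\lesssim h^{2\beta}+v/n$.
\item[(ii)] In general, using $\pen(\gamma)=\Lambda_h\|\gamma\|_2+h^\beta\|\gamma\|_1$ gives $\E[(\hat J-J)^2]\lesssim h^{2\beta}+\Lambda_h^2v/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varepsilon^2$ denote the claimed bound in either case. Put $\nu_t=\sum_i\gamma_{t,i}\delta_{X_{t,i}}$ and $\Delta_t=\|\hat\mu_t-\mu_t\|_*$.

\emph{Comparison with the given weights.} Let $W_i$ be the time-$t$ weight of trajectory $i$, and define
\[
O_t=\Big\|\frac1n\sum_iW_i\delta_{X_{t,i}}-\mu_t\Big\|_*+\pen\big((W_i/n)_{i\le n}\big).
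\]
By (W3), $\sum_i\E(W_i/n)^2\lesssim v/n$ and $\E(\sum_i|W_i|/n)^2\lesssim1+v/n$. Together with (W1), (W2) and Lemma~\ref{lem:fluct}, this gives $\E O_t^2\lesssim\varepsilon^2$. The vector $(W_i/n)_i$ is a candidate in \eqref{eq:balance}, whether or not it is observed. Two applications of the triangle inequality give
\begin{equation}\label{eq:compare}
\|\nu_t-\mu_t\|_*+\pen(\gamma_t)\le O_t+2\Delta_t.
\end{equation}

\emph{Propagation.} By \eqref{eq:model} and the chain rule, $\|P_tg\|_{C^\beta}\lesssim\|g\|_{C^\beta}$. Since $\mu_{t+1}=\mu_tP_t$,
\[
\Delta_{t+1}\lesssim\|\nu_t-\mu_t\|_*+\|\hat\mu_{t+1}-\nu_tP_t\|_*.
\]
The last term is zero for a deterministic instance. Otherwise, condition on all states and actions through time $t$. Then $\gamma_t$ is fixed, the next states are independent, and $\hat\mu_{t+1}$ has mean $\nu_tP_t$. Its atoms lie on the graph of $\tau_{t+1}$, so Lemma~\ref{lem:fluct} applies with any bandwidth. Let that bandwidth tend to zero in case (i), and take it to be $h$ in case (ii). In both cases the last term has conditional second moment $\lesssim\pen(\gamma_t)^2$.

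The same argument gives $\E\Delta_1^2\lesssim\pen(\gamma_0)^2\lesssim\varepsilon^2$. By \eqref{eq:compare}, $\E\Delta_{t+1}^2\lesssim\varepsilon^2+\E\Delta_t^2$. Induction shows that the left side of \eqref{eq:compare} has second moment $\lesssim\varepsilon^2$ for every $t$.

\emph{Reward noise.} We have
\[
\hat J-J=\sum_t(\nu_t-\mu_t)(f_t)+\sum_t\sum_i\gamma_{t,i}\{R_{t,i}-f_t(X_{t,i})\}.
\]
The $t$-th term of the first sum is at most $L\|\nu_t-\mu_t\|_*$ in absolute value. Under the conditioning above, the $t$-th term of the second sum has second moment at most $\|\gamma_t\|_2^2\le\pen(\gamma_t)^2$. The lemma follows.
\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:value}, \ref{thm:gradient} and \ref{thm:noise}}\label{sec:upper}

\paragraph{Weights for any noise level}
Let $\omega$ collect $s_1$ and all disturbances. For $u\in\mathbb B_t$, let $x_t(u;\omega)$ be the state--action pair at time $t$ when $a_j=\tau_j(s_j)+u_j$ for $j\le t$. These actions lie in $[0,1]$, and $x_t(0;\omega)$ has law $\mu_t$. Lift $x_t(u;\omega)-x_t(0;\omega)$ to a map $\Phi_\omega:\mathbb B_t\to\R^{d+1}$ that vanishes at zero. By the chain rule, its derivatives through order $2\beta$ are bounded uniformly in $\omega$. Let $K_\omega$ be given by Lemma~\ref{lem:kernel}, extended by zero, and set
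\begin{equation}\label{eq:W}
W=K_\omega(U_1,\dots,U_t)/\Pi_t.
\end{equation}
Given $\omega$, the vector $(U_1,\dots,U_t)$ has density $\Pi_t$. Hence
\[
\E[Wg(X_t)]=\E\int K_\omega(u)\,g\big(x_t(0;\omega)+\Phi_\omega(u)\big)\rd u.
\]
Expand $g$ at $x_t(0;\omega)$ to degree $\beta-1$. Lemma~\ref{lem:kernel}(ii) controls the nonconstant terms, and (i) and (iii) control the remainder. This gives (W2). Property (W1) follows from (i), because $x_t(0;\omega)$ lies on the graph of the Lipschitz function $\tau_t$. Finally, $\E|W|=\E\int|K_\omega|\lesssim1$ and
\[
\E W^2\le L^t\,\E\int K_\omega^2\lesssim h^{-\kappa(t,d+1)}\le h^{-D}.
\]
So $W$ is an $(h,h^{-D})$-weight.

\paragraph{Weights that use the Gaussian noise}
Let $\sigma>0$ and $t\ge2$. Now let $\omega$ collect $s_1$, $\zeta_1,\dots,\zeta_{t-1}$ and $\xi_1,\dots,\xi_{t-2}$. Put $\Psi(u)=F_{t-1}(x_{t-1}(u;\omega),\zeta_{t-1})$, and let $\Phi:\mathbb B_{t-1}\to\R^d$ be the lift of $\Psi-\Psi(0)$. Apply Lemma~\ref{lem:kernel} to $\Phi$ with bandwidth $\sigma$ to obtain $K$. Write $U=(U_1,\dots,U_{t-1})$ and $b=\Phi(U)/\sigma$, so that $|b|\lesssim1$ when $K(U)\ne0$. With $\varphi$ the standard Gaussian density, define
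\[
\tilde W=\frac{K(U)}{\Pi_{t-1}}\cdot\frac{\varphi(\xi_{t-1}+b)}{\varphi(\xi_{t-1})},
\]
and $\tilde W=0$ if $U\notin\mathbb B_{t-1}$. We have $S_t=\Psi(0)+\sigma(\xi_{t-1}+b)$, and $\xi_{t-1}$ is independent of $(\omega,U)$. Integrating first over $\xi_{t-1}$ and then over $U$ gives, for bounded $g$,
\[
\E[\tilde Wg(S_t)]=\E[g(\Psi(0)+\sigma\xi_{t-1})].
\]
The right side is the mean of $g(s_t)$ under the target. The Gaussian ratio has conditional mean one and conditional second moment $e^{|b|^2}\lesssim1$. Therefore
\begin{equation}\label{eq:Wtilde}
\E|\tilde W|\lesssim1,\qquad\E\tilde W^2\lesssim\sigma^{-\kappa(t-1,d)}\le\sigma^{-(D-1)}.
\end{equation}
For $t=1$, take $\tilde W=1$. With $k$ of order $\beta$, put
\[
W=\tilde W\,\frac{(4/h)\,k(4U_t/h)}{\bpol_t(A_t\mid S_t)}.
\]
Taylor expansion in the action gives (W2), so $W$ is an $(h,h^{-1}\sigma^{-(D-1)})$-weight.

\paragraph{Value}
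The two constructions provide weights with $v=h^{-1}\max(h,\sigma)^{-(D-1)}$. By \eqref{eq:bandwidth}, $v/n=h^{2\beta}$ at $h=h_\sigma$. Lemma~\ref{lem:oracle}(i) now gives the upper bound in Theorem~\ref{thm:value}, and the one in Theorem~\ref{thm:noise}(b) for $d<2\beta$.

If the system is known, then so is $\bar w_t(x)=\E[W\mid X_t=x]$. By (W2) and (W3), the estimator $n^{-1}\sum_{t,i}\bar w_t(X_{t,i})R_{t,i}$ has MSE $\lesssim h^{2\beta}+v/n$ for every $d$.

For Theorem~\ref{thm:noise}(c), apply Lemma~\ref{lem:oracle}(ii) with $v=h^{-D}$ and $h=(\log n/n)^{1/(D+d)}$. For the upper bound in (d), note that $w_t(S_t)=\E[\tilde W\mid S_t]$, and use \eqref{eq:Wtilde} and Jensen's inequality.

\paragraph{Gradient}
The value bounds are uniform over the policies $\tau_\theta$. For fixed disturbances, the trajectory under $\tau_\theta$ has uniformly bounded derivatives in $\theta$ through order $\beta$. Hence $\|J(\cdot)\|_{C^\beta}\lesssim1$, and
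\[
\frac\beta h\sum_j\alpha_jJ(jh/\beta)=Z+O(h^{\beta-1}).
\]
At $h=h_\sigma$, each value estimate has MSE $\lesssim h^{2\beta}$. The finite difference therefore has MSE $\lesssim h^{2\beta-2}$. \qed

\subsection{Lower bounds in Theorems \ref{thm:value}, \ref{thm:gradient} and \ref{thm:noise}}\label{sec:lower}

\paragraph{Two-point bound}
If $\mathrm{KL}(P,Q)\le C$, then $\int\min(\mathrm dP,\mathrm dQ)\ge e^{-C}/2$ \citep[Lemma~2.6]{Tsybakov}. Consider two instances that differ only in a Bernoulli reward at time $t$, with means in $[1/8,7/8]$ that differ by $g$. The divergence between their samples is $\lesssim n\E[g(X_t)^2]$. Suppose this is bounded, and the nonnegative losses of any decision under the two instances sum to at least $\epsilon$. Then one of the two risks is $\gtrsim\epsilon$. In particular, the minimax MSE is at least a constant times the squared difference of the estimands.

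\paragraph{The system}
Start at a fixed state $s^\circ$, use uniform behavior densities, and add $\sigma\xi_t$ to the dynamics \eqref{eq:hard}. If $H\le d+1$, use $G_t(u)=u\,\mathbf e_t$ for all $t<H$ instead. Choose $c_1\le1/(4H)$ small enough that \eqref{eq:model} holds. For $\sigma=0$ this system is deterministic.

Put $G(u)=\sum_{t<H}G_t(u_t)$ and $\Xi=\sum_{t<H}\xi_t$. Then $S_H=s^\circ+c_1G(U)+\sigma\Xi$. For all $r>0$,
\[
\vol\{u\in[-1,1]^{H-1}:|G(u)|\le r\}\lesssim r^{D-1}.
\]
For $H\le d+1$ this is the volume of a ball. For $H\ge d+2$, the first $d-1$ coordinates lie in $[-r,r]$ and the other $H-d$ lie in a ball of radius $\sqrt r$.

Given the noise, $(U_1,\dots,U_{H-1})$ has density at most one and is supported in $[-1,1]^{H-1}$. Each coordinate of $c_1G(U)$ lies in $[-1/4,1/4]$, so its torus norm equals its Euclidean norm. Thus, for $\ell>0$ with $\ell\gtrsim\sigma$,
\begin{equation}\label{eq:smallball}
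\Prob(|S_H-s^\circ|\le\ell)\lesssim\E[(\ell+\sigma|\Xi|)^{D-1}]\lesssim\ell^{D-1}.
\end{equation}
Under the target, $s_H=s^\circ+\sigma\Xi$, so $|s_H-s^\circ|\le\ell/2$ with probability $\gtrsim1$. Taking $\ell=\sigma$ and applying Cauchy--Schwarz gives the lower bound in Theorem~\ref{thm:noise}(d).

\paragraph{The rewards}
Let $h=h_\sigma$ and $\ell=c_2\max(h,\sigma)$, with a constant $c_2\le1/4$. For a smooth $\psi$ supported in $[-1,1]$, define
\[
g(s,a)=c_3h^\beta\,\chi\Big(\frac{s-s^\circ}{\ell}\Big)\,\psi\Big(\frac{a-\tau_H(s)}h\Big).
\]
For a small constant $c_3$, we have $\|g\|_{C^\beta}\le1/4$. Set the earlier rewards to zero, and compare Bernoulli terminal rewards with means $1/2$ and $1/2+g$. Since $\Prob(|U_H|\le h\mid S_H)\le2h$, equations \eqref{eq:smallball} and \eqref{eq:bandwidth} give
\[
n\E[g(X_H)^2]\lesssim nh^{2\beta+1}\ell^{D-1}\lesssim1.
\]
For the value, take $\psi(0)=1$. The two values then differ by $\gtrsim h^\beta$.

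For the gradient, take $\psi(0)=0$ and $\psi'(0)=1$. Choose $s^\circ$ and $c_2$ so that $\dot\tau=\partial_\theta\tau_{\theta,H}|_{\theta=0}$ has constant sign and is bounded away from zero within distance $c_2$ of $s^\circ$. Because $g$ vanishes on the graph of $\tau_H$, the movement of $s_H$ with $\theta$ does not contribute to the derivative. The two gradients differ by
\[
c_3h^{\beta-1}\,\E_\tau\Big[\chi\Big(\frac{s_H-s^\circ}\ell\Big)\dot\tau(s_H)\Big],
\]
whose absolute value is $\gtrsim h^{\beta-1}$. The two-point bound finishes the proofs. \qed

\subsection{Proof of Theorem \ref{thm:optimal}}

\paragraph{Rank and volume}
The last coordinate of $\Ecal_H$ is $a_H$, so $\rho\ge1$. Suppose $\rho=d+1$. Since $d+1<H$, the fiber of $\Ecal_H$ through $a^*$ would locally be a manifold of positive dimension, contradicting \eqref{eq:growth}. So $\rho\le d$.

Since $f^\circ$ is Lipschitz, \eqref{eq:growth} implies $|a-a^*|^2\lesssim|\Ecal_H(a)-x_H^*|$. If the right side is at most $h$, then $|a-a^*|\lesssim\sqrt h$. For small $h$, Taylor expansion then gives $|\Ecal_H'(a^*)(a-a^*)|\lesssim h$. Therefore
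\[
V_H(h)\lesssim h^\rho h^{(H-\rho)/2}=h^\lambda.
\]

\paragraph{Value}
Set $h=n^{-1/(2\beta+\lambda)}$, and compare Bernoulli rewards with means $f^\circ$ and $f^\circ+c_3h^\beta\chi((x-x_H^*)/h)$. Both instances belong to $\mathcal N$ when $c_3$ is small. The action sequence has a bounded density, so their divergence is $\lesssim nh^{2\beta}V_H(h)\lesssim1$. Their values differ by $c_3h^\beta$, which gives the lower bound.

The map from deviations $u$ to actions $a$ has a unit triangular Jacobian. Thus the map $\Phi$ used in \eqref{eq:W} at time $H$ has rank $\rho$ at zero, and Lemma~\ref{lem:kernel}(iii) gives $\E W^2\lesssim h^{-\lambda}$. The system is fixed and deterministic, so $W$ is a known function of the data. The estimator $n^{-1}\sum_iW_iR_{H,i}$ has MSE $\lesssim h^{2\beta}+h^{-\lambda}/n\lesssim h^{2\beta}$.

\paragraph{Regret}
Let $\beta\ge2$ and keep the same $h$. Consider Bernoulli rewards with means $f_\pm=f^\circ\pm g$, where
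\[
g(s,a)=c_3h^{\beta-1}(a-a_H^*)\,\chi\big(((s,a)-x_H^*)/h\big).
\]
As before, both instances lie in $\mathcal N$ and have bounded divergence. Write $J^\circ=f^\circ\circ\Ecal_H$ and $J_\pm=f_\pm\circ\Ecal_H$. The $C^2$ function $J^\circ$ has an interior maximum at $a^*$. Changing only the last action by $\pm\epsilon$, with $0<\epsilon\le h/2$, shows that
\[
\max J_\pm\ge J^\circ(a^*)+c_3h^{\beta-1}\epsilon-C\epsilon^2.
\]
Take $\epsilon$ to be a small multiple of $h^{\beta-1}$. Then $\max J_\pm-J^\circ(a^*)\gtrsim h^{2\beta-2}$. On the other hand, every action sequence satisfies
\[
J_+(a)+J_-(a)=2J^\circ(a)\le2J^\circ(a^*).
\]
So its two regrets sum to $\gtrsim h^{2\beta-2}$. The same holds for any policy, since a policy induces a distribution over action sequences. The two-point bound completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:analytic}}

We use the resolution theorem of \citet{Hironaka} in the following form \citep[Theorem~2.3]{Watanabe}. Let $A$ be real analytic near a point of $\R^t$ and not identically zero. There is a proper analytic map from a $t$-dimensional analytic manifold to a neighborhood of that point which is an isomorphism over $\{A\ne0\}$. Near each point of the manifold, there are centered coordinates in which both the pullback of $A$ and the Jacobian determinant are monomials times nonvanishing analytic functions.

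\paragraph{Charts}
Fix $t$, and let $s(a)$ be the state component of $\Ecal_t(a)$. The analytic function
\[
q(a)=\sum_{i=1}^d\sin^2\big(\pi(s(a)-s_t^*)_i\big)+(a_t-a_t^*)^2
\]
is comparable to $|\Ecal_t(a)-x_t^*|^2$. Apply the resolution theorem to $A=q\prod_{i\le t}a_i(1-a_i)$ near each point of $[0,1]^t$. By unique factorization of analytic germs, each factor of $A$ also pulls back to a monomial times a nonvanishing function. In particular, each factor has constant sign on every open orthant of a small chart. The exponents of $q$ are even because $q\ge0$.

By compactness and properness, finitely many small closed coordinate cubes suffice. Split them into orthants, keep those mapped into $[0,1]^t$, and rescale. We obtain finitely many maps $\Gamma:[0,1]^t\to[0,1]^t$ whose images cover $[0,1]^t$ up to a null set. Each is analytic on a neighborhood of the closed cube and injective on its interior, and satisfies
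\begin{equation}\label{eq:chart}
|\Ecal_t(\Gamma(y))-x_t^*|\asymp y^b,\qquad|\det\Gamma'(y)|\asymp y^j
\end{equation}
for some vectors $b,j$ of nonnegative integers.

Charts with $b=0$ do not contribute to $V_t(h)$ for small $h$. Since $V_t(h)>0$, some chart has $b\ne0$. For such a chart, let $\lambda_\Gamma=\min_{i:b_i>0}(j_i+1)/b_i$, and let $m_\Gamma$ be the number of minimizers. Under the density proportional to $y^j$, the variables $-b_i\log y_i$ with $b_i>0$ are independent exponentials with rates $(j_i+1)/b_i$. The tail of their sum gives
\[
\int_{y^b\le h}y^j\rd y\asymp h^{\lambda_\Gamma}\log^{m_\Gamma-1}(1/h).
\]
Thus $V_t(h)$ is comparable to the largest of these finitely many expressions. Taking the minimum over $t$ proves \eqref{eq:rlct}.

\paragraph{Weights}
Take a chart that attains the order of $V_t$, and order its coordinates so that $(j_1+1)/b_1=\lambda_\Gamma$. Write $y=(y_1,z)$, $b=(b_1,\bar b)$ and $j=(j_1,\bar j)$. Each curve $y_1\mapsto\Ecal_t(\Gamma(y_1,z))$ starts at $x_t^*$, because $b_1>0$. We place a kernel on each curve and average over $z$. Define
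\[
Y_h=\{z\in(0,1)^{t-1}:z^{\bar b}\ge\sqrt h\},\qquad
\ell(z)=(h/z^{\bar b})^{1/b_1},\qquad
I_h=\int_{Y_h}z^{\bar j-\lambda_\Gamma\bar b}\rd z,
\]
with $I_h=1$ if $t=1$. On $Y_h$, we have $\ell(z)\le h^{1/(2b_1)}<1$.

In the integrand of $I_h$, exactly $m_\Gamma-1$ coordinates have exponent $-1$. Restrict those to $(h^\epsilon,1)$ and the others to $(1/2,1)$. For a small fixed $\epsilon>0$ and small $h$, this region lies in $Y_h$. Hence $I_h\gtrsim\log^{m_\Gamma-1}(1/h)$.

Let $k$ have order $2\beta b_1$. Set $K=0$ outside $\Gamma((0,1)^t)$, and define
\[
K(\Gamma(y))=\frac{\mathbf 1_{Y_h}(z)\,z^{\bar j-\lambda_\Gamma\bar b}}{I_h\,|\det\Gamma'(y)|}\cdot\frac1{\ell(z)}\,k\Big(\frac{y_1}{\ell(z)}\Big).
\]
Changing variables gives $\int K=1$ and $\int|K|=\int|k|$. On the support, $\ell(z)/2\le y_1\le\ell(z)$. By \eqref{eq:chart}, this implies $|\Ecal_t-x_t^*|\lesssim h$. Since $\ell(z)^{j_1+1}=(h/z^{\bar b})^{\lambda_\Gamma}$, it also implies
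\[
|K|\lesssim\frac{z^{-\lambda_\Gamma\bar b}}{I_h\,\ell(z)^{j_1+1}}=\frac1{I_h\,h^{\lambda_\Gamma}}\lesssim\frac1{V_t(h)}.
\]

Let $P$ be a fixed $C^\infty$ function on $\Xcal$. Each derivative of $P\circ\Ecal_t\circ\Gamma$ is bounded on the closed cube. Taylor expansion in $y_1$ at zero gives
\[
\Big|\int K(a)P(\Ecal_t(a))\rd a-P(x_t^*)\Big|\lesssim\sup_{z\in Y_h}\ell(z)^{2\beta b_1}\le h^\beta.
\]
Apply this to finitely many $P$ that agree near $x_t^*$ with the monomials $(x-x_t^*)^\alpha$, $|\alpha|<\beta$. Expanding a general $g\in C^\beta$ at $x_t^*$ then proves (W2) for $W=K(A_1,\dots,A_t)/\Pi_t$. The bounds above give (W1) and (W3). So $W$ is an $(h,1/V_t(h))$-weight.

\paragraph{Conclusion}
Take $h=(n\log^{m-1}n)^{-1/(2\beta+\lambda)}$. By \eqref{eq:rlct}, $nh^{2\beta}\min_tV_t(h)\asymp1$. Lemma~\ref{lem:oracle}(i) with $v=1/\min_tV_t(h)$ gives $\E[(\hat J-J)^2]\lesssim h^{2\beta}$.

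For the lower bound, choose a time $t$ attaining the minimum and set all other rewards to zero. Compare Bernoulli rewards with means $1/2$ and $1/2+c_3h^\beta\chi((x-x_t^*)/h)$. Their divergence is $\lesssim nh^{2\beta}V_t(h)\lesssim1$, and their values differ by $c_3h^\beta$. The two-point bound of Appendix~\ref{sec:lower} completes the proof. \qed

\end{document}
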